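\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ft}{\widetilde{\mathcal{F}}}
\newcommand{\Ld}{\mathcal{L}_\delta}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Non-identifiability and minimax rates under discrete time designs for a parabolic inverse problem}
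\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a time-independent absorption term $f>0$ in the heat equation $\partial_tu-\frac12\Delta u+fu=0$ on a smooth bounded domain $\Oo\subset\R^d$, with known, smooth and strictly positive initial and boundary data. The solution is measured with noise at $N$ points whose times are drawn from a design $\nu$. For uniform $\nu$ and $\alpha$-smooth $f$, Kekkonen obtained the optimal rate $N^{-\alpha/(2\alpha+4+d)}$. We prove that, when $\Oo$ is a ball and $\alpha>2+d/2$ is an integer, this rate holds for all such data and all $C^\alpha$ bounds on $f$ if and only if $\nu$ has infinite support. The main step is a counterexample. Given any finite set of times, we construct positive data and two different smooth absorption terms, equal to one at the boundary to any prescribed finite order, whose solutions coincide on the whole ball at all these times. On an arbitrary smooth domain we construct a pair, without the boundary normalisation, whose solutions coincide at all multiples of a given time step. This second example shows that an explicit Nyquist-type condition for identifiability is sharp up to an absolute constant.
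\end{abstract}

\tableofcontents

\section{Introduction}\label{Sec:Intro}

A diffusing quantity is seldom monitored continuously. A thermal camera or an ecological survey delivers a few spatial images, taken at times fixed in advance, and the properties of the medium have to be inferred from these snapshots. A basic model for this situation is
\begin{align}\label{eq:heat}
\begin{cases}
\partial_tu-\frac12\Delta u+fu=0 & \text{on }\Oo\times(0,T),\\
u=g & \text{on }\partial\Oo\times(0,T),\\
u(\cdot,0)=u_0 & \text{on }\Oo,
\end{cases}
\end{align}
where $g$ and $u_0$ are known and positive and the absorption term $f=f(x)$ is unknown.

Kekkonen \cite{Kekkonen} studied this problem with noisy values of the solution $u_f$ at $N$ points that are uniformly distributed in space and time. She proved the minimax lower bound $N^{-\alpha/(2\alpha+4+d)}$ for $\alpha$-smooth $f$ and showed that truncated Gaussian priors contract at this rate. Later statistical work on \eqref{eq:heat} includes the linearisation method of Koers, Szab\'o and van der Vaart \cite{KSV} and the Bernstein--von Mises theorem for an unknown diffusivity of Magra, van der Meulen and van der Vaart \cite{MMV}. These results rest on the identity $f=(\frac12\Delta-\partial_t)u_f/u_f$, and snapshots do not provide the time derivative in it. It is remarked in \cite[Section 2.2]{Kekkonen} that deterministic time designs could be treated as well. This raises the question of how far the design can be thinned out.

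The noiseless problem with one snapshot is the classical problem of final overdetermination. Uniqueness holds under sign and monotonicity conditions on the data \cite{Rundell,Isakov,ZZZ}, and local stability holds for small times under conditions on the initial state \cite{CY,JZ}. Cristofol and Kawano \cite{CK} recently obtained stability from one snapshot when $f$ is known on an open subset, by an argument that uses analyticity in time. On the negative side, Isakov \cite{Isakov} and Kostin \cite{Kostin} gave counterexamples for the linear problem of finding a source from a final observation. The counterexample for the coefficient problem in \cite[Section 5]{CK} concerns one snapshot and lets the two solutions start from different initial states. With $m\geq2$ snapshots and known data, one observes $m$ functions of $d$ variables in order to find one. We know of no earlier counterexample for this overdetermined problem with positive data.

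In this paper we show that no number of snapshots is sufficient for all positive data. If $\Oo$ is a ball, in particular if $d=1$, then for every finite set of times there are positive smooth data and two absorption terms in the parameter space of \cite{Kekkonen} that produce the same snapshots (Theorem \ref{Thm:Ball}). On every smooth domain the same happens for equally spaced times, if no boundary values are prescribed for $f$ (Theorem \ref{Thm:Lattice}). In both examples the data and the absorption terms depend on the times.

We also show that these examples mark the true limit of the theory. Two snapshots determine $f$ stably as soon as their spacing is below $1/\omega$, where $\omega$ is the oscillation of $\partial_t\log u_f$ (Theorem \ref{Thm:Stability}), while in Theorem \ref{Thm:Lattice} the spacing is at most an absolute constant times $1/\omega$. Every design with infinite support gives the rate of the uniform design (Theorem \ref{Thm:Rate}). On a ball, infinite support is therefore necessary and sufficient for a design to work for all positive smooth data (Theorem \ref{Thm:Dichotomy}).

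The main difficulty is that the boundary input has to be positive, so that cancellation cannot be put in by hand. We obtain it from regions of low absorption, which store heat and release it much later. The released heat crosses the medium a second time, and the effects of a perturbation on the two passages can be made to cancel. We carry this out for tridiagonal matrices and transfer the result to the heat equation by a singular limit.

Section \ref{Sec:SetUp} describes the model, Section \ref{Sec:Results} contains the results, and Section \ref{Sec:Proofs} contains the proofs.

\section{A parabolic inverse problem with a general time design}\label{Sec:SetUp}

\subsection{Notation and the forward problem}

Throughout, $\Oo\subset\R^d$ is a bounded connected open set with smooth boundary, $0<T<\infty$ and $Q=\Oo\times(0,T)$. For $d=1$ the domain is an interval, which we count as a ball. The spaces $C^\alpha$, $H^s$ and $L^2$ are the usual ones on $\Oo$. We write $u(t)=u(\cdot,t)$, and $A_f$ for the self-adjoint operator $-\frac12\Delta+f$ with domain $H^2\cap H^1_0$.

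We call the data $(g,u_0)$ \emph{admissible} if $g\in C^\infty(\partial\Oo\times[0,T])$ and $u_0\in C^\infty(\overline\Oo)$ are strictly positive and $g(0)=u_0$ on $\partial\Oo$. Let $\tilde g\in C^\infty(\overline Q)$ take these boundary and initial values. For $f\in C(\overline\Oo)$ with $0\leq f\leq B$, the solution of \eqref{eq:heat} is
\begin{align}\label{eq:Duhamel}
u_f(t)=\tilde g(t)+\int_0^te^{-sA_f}F(t-s)\,ds,\qquad F=-(\partial_t-\tfrac12\Delta+f)\tilde g .
\end{align}
Differentiation shows that $u_f\in C^1([0,T];L^2)\cap C([0,T];H^2)$, and that $\partial_tu_f$ is the weak solution with data $\partial_tg$ and $\frac12\Delta u_0-fu_0$. Let $\omega_-$ and $\omega_+$ be the smallest and the largest of all values taken by the two functions
\begin{align}\label{eq:omega}
\frac{\partial_tg}{g}\ \text{ on }\partial\Oo\times[0,T],\qquad \frac{\Delta u_0}{2u_0}-f\ \text{ on }\overline\Oo ,
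\end{align}
and put $\omega(f)=\omega_+-\omega_-$. The maximum principle, applied to $u_f$ and to $\partial_tu_f-\omega_\pm u_f$, gives
\begin{align}\label{eq:MaxPrinciple}
C^{-1}\leq u_f\leq C,\qquad \omega_-u_f\leq\partial_tu_f\leq\omega_+u_f ,
\end{align}
where $C$ depends only on $B$, $T$ and the data. Thus $\omega(f)$ is the oscillation of $\partial_t\log u_f$, and it can be computed without solving the equation.

\subsection{The measurement model}

Fix an integer $\alpha>2+d/2$ and $f_{\min}\in(0,1)$. For $B>1$ let
\begin{align*}
\Ft(B)&=\{f\in C^\alpha:\ f\geq f_{\min},\ \|f\|_{C^\alpha}\leq B\},\\
\F(B)&=\{f\in\Ft(B):\ \inf f>f_{\min},\ \partial_{\mathbf n}^j(f-1)=0\text{ on }\partial\Oo\text{ for }0\leq j\leq\alpha-1\},
\end{align*}
where $\partial_{\mathbf n}$ is the normal derivative. The lower bound of \cite{Kekkonen} is stated over $\Ft(B)$, and $\F(B)$ is the intersection of this class with the parameter space $\F_{\alpha,f_{\min}}$ of that paper.

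A \emph{time design} is a Borel probability measure $\nu$ on $(0,T]$. We observe $(Y_i,X_i,S_i)_{i=1}^N$, where
\begin{align*}
Y_i=u_f(X_i,S_i)+\sigma W_i .
\end{align*}
Here $\sigma>0$ is fixed, $X_i$ is uniform on $\Oo$, $S_i\sim\nu$, $W_i\sim\mathcal N(0,1)$, and all these variables are independent. The minimax risk over a class $\mathcal G$ is
\[
\mathfrak R_N(\mathcal G)=\inf_{\hat f}\sup_{f\in\mathcal G}\mathbb E_f\|\hat f-f\|_{L^2},
\]
where the estimators may depend on $\nu$, $g$ and $u_0$. Since $u_0$ is known, we count $0$ as an observation time and define the smallest spacing of the design by
\[
\tau(\nu)=\inf\big\{t-s:\ s<t,\ s,t\in\{0\}\cup\supp\nu\big\}.
\]
It vanishes exactly when the support of $\nu$ is infinite.

\section{Identifiability and minimax results}\label{Sec:Results}

\subsection{Absorption terms with the same snapshots}

Our main example allows arbitrary observation times.

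\begin{theorem}\label{Thm:Ball}
Let $\Oo$ be a ball, $0<t_1<\dots<t_m\leq T$, $k\geq1$ an integer and $\varepsilon>0$. There are admissible data and $f_0,f_1\in C^\infty(\overline\Oo)$ with $0<\|f_1-f_0\|_\infty<\varepsilon$ such that
\[
u_{f_0}(x,t_i)=u_{f_1}(x,t_i)\qquad\text{for all }x\in\Oo,\ i=1,\dots,m .
\]
Moreover $f_0\geq1$, $f_0=1$ near $\partial\Oo$, $f_1-f_0=O(\dist(\cdot,\partial\Oo)^{2k+1})$, and both solutions belong to $C^\infty(\overline Q)$.
\end{theorem}

The smoothness of the solutions means that the compatibility conditions at $\partial\Oo\times\{0\}$ hold to all orders. If $2k+1\geq\alpha$ and $\varepsilon<1-f_{\min}$, then $f_0,f_1\in\F(B)$ for large $B$. For any design supported on $\{t_1,\dots,t_m\}$ they generate the same law of the observations, so
\begin{align}\label{eq:NoConsistency}
\mathfrak R_N(\F(B))\geq\tfrac12\|f_1-f_0\|_{L^2}>0\qquad\text{for all }N.
\end{align}
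For the same reason, no sequence of priors gives a posterior that is consistent at both $f_0$ and $f_1$.

For equally spaced times the domain can be arbitrary, and we can control $\omega$.

\begin{theorem}\label{Thm:Lattice}
There is an absolute constant $C_*$ with the following property. For every $d$, $\Oo$, $T$ and all $\tau,\varepsilon>0$ there are admissible data and $f_0,f_1\in C^\infty(\overline\Oo)$, with $f_0\geq1$ and $0<\|f_1-f_0\|_\infty<\varepsilon$, such that both solutions belong to $C^\infty(\overline Q)$,
\[
u_{f_0}(j\tau)=u_{f_1}(j\tau)\quad\text{for all integers }0\leq j\leq T/\tau,\qquad\text{and}\qquad \tau\,\omega(f_0)\leq C_* .
\]
\end{theorem}

Hence, on any domain, \eqref{eq:NoConsistency} holds with $\Ft(B)$ in place of $\F(B)$, for suitable data and $B$, whenever $\nu$ is supported on finitely many times with rational ratios.

\subsection{Designs that attain the optimal rate}

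The following estimate is an explicit and global relative of the small-time results in \cite{CY,JZ}.

\begin{theorem}\label{Thm:Stability}
Let the data be admissible, let $f,f'\in C(\overline\Oo)$ take values in $[0,B]$, and put $w=u_{f'}-u_f$. If $0\leq s<t\leq T$ and $\tau=t-s$ satisfies $\tau\,\omega(f)<1$, then
\[
\|f-f'\|_{L^2}\leq\frac{C}{\tau(1-\tau\,\omega(f))}\big(\|w(s)\|_{H^2}+\|w(t)\|_{H^2}\big),
\]
where $C$ depends only on $\Oo$, $T$, $B$ and the data.
\end{theorem}

By Theorem \ref{Thm:Lattice}, the condition $\tau\omega(f)<1$ cannot be weakened to $\tau\omega(f)\leq C_*$, however many snapshots with spacing $\tau$ are taken. Under the condition, uniformly over the class, nothing is lost in the rate.

\begin{theorem}\label{Thm:Rate}
Let the data be admissible, let $B>1$, and suppose that
\begin{align}\label{eq:Nyquist}
\tau(\nu)\sup_{f\in\Ft(B)}\omega(f)<1 .
\end{align}
Then there are constants $c,C>0$, independent of $N$, such that for all large $N$
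\[
cN^{-\frac{\alpha}{2\alpha+4+d}}\leq\mathfrak R_N(\F(B))\leq\mathfrak R_N(\Ft(B))\leq CN^{-\frac{\alpha}{2\alpha+4+d}} .
\]
The first inequality holds for every time design.
\end{theorem}

The supremum in \eqref{eq:Nyquist} is finite. So for given data and $B$ a sufficiently fine grid of times, independent of $N$, is enough, and a design with infinite support is always enough. Together with \eqref{eq:NoConsistency} this proves the following characterisation.

\begin{theorem}\label{Thm:Dichotomy}
If $\Oo$ is a ball, the following properties of a time design $\nu$ are equivalent.
\begin{enumerate}
\item[(i)] The support of $\nu$ is infinite.
\item[(ii)] For all admissible data and all $B>1$, $\mathfrak R_N(\Ft(B))$ is of order $N^{-\alpha/(2\alpha+4+d)}$.
\item[(iii)] For all admissible data and all $B>1$, $\mathfrak R_N(\F(B))\to0$.
\end{enumerate}
\end{theorem}

Three restrictions should be noted. The bound $B$ in \eqref{eq:NoConsistency} depends on the design. The difference $f_1-f_0$ is only shown to vanish to finite order at the boundary, so the example says nothing about models in which $f$ is known near $\partial\Oo$, such as those defined by the cut-off priors of \cite{Kekkonen}; compare \cite{CK}. Finally, we do not know whether (iii) implies (i) on other domains.

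\section{Proofs}\label{Sec:Proofs}

\subsection{Proofs of the main results}

The examples are built from solutions defined for all real times. Let $\psi,q\in C^\infty(\overline\Oo)$, where $\psi>0$ and $A_q$ has positive spectrum. Let $\gamma\in C^\infty(\R)$ be periodic or compactly supported. We denote by $U_q[\gamma]$ the unique bounded solution of
\[
\partial_tU-\tfrac12\Delta U+qU=0\ \text{ on }\Oo\times\R,\qquad U(x,t)=\psi(x)\gamma(t)\ \text{ on }\partial\Oo\times\R .
\]
If $\bar U$ is the stationary solution with boundary values $\psi$, then
\begin{align}\label{eq:Eternal}
U_q[\gamma](t)=\gamma(t)\bar U-\int_0^\infty\gamma'(t-s)\,e^{-sA_q}\bar U\,ds .
\end{align}
This function is smooth on $\overline\Oo\times\R$ by elliptic regularity. The map $\gamma\mapsto U_q[\gamma]$ is linear and commutes with time shifts and with $\partial_t$, and $U_q[\gamma](t)$ depends only on $\gamma|_{(-\infty,t]}$. If $\gamma\geq0$ then $U_q[\gamma]\geq0$, since it is the limit of the solutions started from zero at times tending to $-\infty$. If in addition $\gamma(t)>0$, the strong maximum principle gives $U_q[\gamma](t)>0$ on $\overline\Oo$.

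The next proposition is the core of the paper. It is proved in Section \ref{SubSec:Props}.

\begin{proposition}\label{Prop:Block}
Let $\tau,\varepsilon>0$. There are $\psi$, $\gamma$ and two potentials $q_0,q_1$ as above such that
\[
0<\|q_1-q_0\|_\infty<\varepsilon,\qquad U_{q_0}[\gamma](0)=U_{q_1}[\gamma](0).
\]
They can be chosen in either of the following ways.
\begin{enumerate}
\item[(a)] The function $\gamma$ is positive and $\tau$-periodic, and $|\gamma'|\leq C_0\gamma/\tau$ with an absolute constant $C_0$.
\item[(b)] If $\Oo$ is a ball and $k\geq1$ is given, then $\gamma$ is positive on $(-\tau,\tau)$ and zero elsewhere, the functions $\psi,q_0,q_1$ are radial, $q_0=\min q_0$ near $\partial\Oo$, and $q_1-q_0=O(\dist(\cdot,\partial\Oo)^{2k+1})$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{Thm:Lattice}]
Use Proposition \ref{Prop:Block}(a), and put $c=1-\min q_0$ and $f_j=q_j+c$. The functions $e^{-ct}U_{q_j}[\gamma]$, $j=0,1$, solve \eqref{eq:heat} with absorption $f_j$ and with the same admissible data. They agree at all multiples of $\tau$, because $U_{q_j}[\gamma]$ is $\tau$-periodic. From $U_{q_0}[C_0\gamma/\tau\pm\gamma']\geq0$ we get $|\partial_t\log u_{f_0}+c|\leq C_0/\tau$ on $\overline Q$. The functions in \eqref{eq:omega} are restrictions of $\partial_t\log u_{f_0}$, so $\tau\omega(f_0)\leq2C_0$.
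\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Ball}]
Put $t_0=0$. We may assume that $t_m=T$. Use Proposition \ref{Prop:Block}(b) with $\tau<\min_i(t_{i+1}-t_i)$. Before each observation we shall erase the effect of all earlier input, by the moment method of \cite{FR}, and hide the signed correction under a large copy of $\gamma$.

1. Let $\Lambda$ be the set of eigenvalues of $A_{q_0}$ or $A_{q_1}$ on radial functions. They are positive, and by comparison with the radial Laplacian the $j$th eigenvalue of either operator grows like $j^2$. Hence $\sum_{\lambda\in\Lambda}1/\lambda<\infty$. For $\Gamma\in C_c^\infty(\R)$, formula \eqref{eq:Eternal} shows that the coefficient of the radial function $U_{q_j}[\Gamma](t)$ along an eigenfunction with eigenvalue $\lambda$ is a multiple of $\int_{-\infty}^t\Gamma(s)e^{\lambda s}ds$.

We claim that, if $\supp\Gamma\subset(-\infty,t-\tau/2)$, there is $\kappa\in C_c^\infty((t-\tau/2,t))$ with
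\begin{align}\label{eq:Erase}
U_{q_0}[\Gamma+\kappa](t)=U_{q_1}[\Gamma+\kappa](t)=0 .
\end{align}
We use the Remez inequality for M\"untz spaces \cite{BE}: if $\sum_{\lambda\in\Lambda}1/\lambda<\infty$ and $0<\varrho<1$, there is $C$ such that $\sup_{[0,\varrho]}|p|\leq C\sup_{[\varrho,1]}|p|$ for all $p\in\operatorname{span}\{x^\lambda:\lambda\in\Lambda\}$. Let $I\subset(0,\infty)$ be a compact interval of positive length. The substitution $x=e^{s-\max I}$ gives $|p(0)|\leq C_I\sup_I|p|$ for $p\in\operatorname{span}\{e^{\lambda s}:\lambda\in\Lambda\}$. By the Hahn--Banach theorem there is a finite signed measure $\pi_I$ on $I$ with $\int e^{\lambda s}\pi_I(ds)=1$ for all $\lambda\in\Lambda$. Write $\Gamma$ as a finite sum of smooth functions $\Gamma^{(l)}$ whose supports lie in $\supp\Gamma$ and have diameter below $\tau/4$. Choose $I_l$ with $\supp\Gamma^{(l)}+I_l\subset(t-\tau/2,t)$. Then $\kappa=-\sum_l\Gamma^{(l)}*\pi_{I_l}$ satisfies $\int(\Gamma+\kappa)(s)e^{\lambda s}ds=0$ for all $\lambda\in\Lambda$, which proves \eqref{eq:Erase}.

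2. We construct nonnegative $\Gamma_i\in C_c^\infty(\R)$, positive on $[0,t_i]$, such that $U_{q_0}[\Gamma_i]$ and $U_{q_1}[\Gamma_i]$ agree at $t_0,\dots,t_i$. Start with $\Gamma_0=\gamma$. Given $\Gamma_i$, put $t=t_{i+1}$. Modify $\Gamma_i$ on $(t_i,\infty)$ so that it is nonnegative, positive on $[0,t-\tau]$ and supported in $(-\infty,t-\tau/2)$. Take $\kappa$ from Step 1 and set
\[
\Gamma_{i+1}=\Gamma_i+\kappa+M\gamma(\cdot-t).
\]
The function $\gamma(\cdot-t)$ is positive on $(t-\tau,t]$ and bounded below on $[t-\tau/2,t]$. So for large $M$ the function $\Gamma_{i+1}$ is nonnegative and positive on $[0,t]$. The solutions are unchanged up to time $t_i$. At time $t$ they equal $MU_{q_j}[\gamma](0)$, which does not depend on $j$.

Finally put $c=1-\min q_0$, $f_j=q_j+c$ and $u_{f_j}=e^{-ct}U_{q_j}[\Gamma_m]$. These solutions have the same admissible data, and all the assertions follow.
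\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Stability}]
Let $\omega_-$ be the number associated with $f$. Put $h=f-f'$, $A=A_{f'}+\omega_-$, $U(r)=e^{-\omega_-r}u_f(r)$ and $W(r)=e^{-\omega_-r}w(r)$. Then $W'+AW=hU$. By \eqref{eq:MaxPrinciple}, $U$ is nondecreasing and $0\leq U'(r)\leq\omega(f)U(t)$ for $r\leq t$. With $M_r=\int_r^\tau e^{-r'A}dr'$, Duhamel's formula and an integration by parts give
\[
W(t)-e^{-\tau A}W(s)=M_0\big(hU(t)\big)-\int_0^\tau M_r\big(hU'(t-r)\big)\,dr .
\]
The spectral theorem gives $\|M_0^{-1}M_r\|_{L^2\to L^2}\leq1$. Therefore
\[
(1-\tau\omega(f))\|hU(t)\|_{L^2}\leq\big\|M_0^{-1}\big(W(t)-e^{-\tau A}W(s)\big)\big\|_{L^2}.
\]
The operator $M_0^{-1}$ is given by the function $\lambda/(1-e^{-\tau\lambda})\leq|\lambda|+1/\tau$ of $A$, and $\|e^{-\tau A}\|\leq e^{T|\omega_-|}$. So the right side is at most $C\tau^{-1}(\|w(s)\|_{H^2}+\|w(t)\|_{H^2})$. Since $U(t)$ is bounded below by \eqref{eq:MaxPrinciple}, the result follows.
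\end{proof}

For the upper bound in Theorem \ref{Thm:Rate} we need regularity of the solutions away from $t=0$.

\begin{proposition}\label{Prop:Regularity}
Let the data be admissible and $0<t_*<T$. For every $j\geq0$, the norm $\|\partial_t^ju_f(t)\|_{H^{\alpha+2}}$ is bounded uniformly in $f\in\Ft(B)$ and $t\in[t_*,T]$. For $0<\epsilon\leq1$, the set $\{u_f:f\in\Ft(B)\}$ contains an $\epsilon$-net for the supremum norm on $\Oo\times[t_*,T]$ with at most $\exp(C\epsilon^{-d/(\alpha+2)})$ elements.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{Thm:Rate}]
1. Let $\bar\omega$ be the supremum in \eqref{eq:Nyquist}. Choose $s_0<t_0$ in $\{0\}\cup\supp\nu$ with $(t_0-s_0)\bar\omega<1$. Let $I'$ be a small neighbourhood of $t_0$ in $[0,T]$. Let $I$ be a small neighbourhood of $s_0$ if $s_0>0$, and $I=\{0\}$ otherwise. The neighbourhoods have positive $\nu$-measure and lie in some interval $[t_*,T]$ with $t_*>0$. Theorem \ref{Thm:Stability} holds with one constant for all $s\in I$ and $t\in I'$. Interpolating $H^2$ between $L^2$ and $H^{\alpha+2}$, and using Proposition \ref{Prop:Regularity} and $w(0)=0$, we get
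\[
\|f-f'\|_{L^2}^{2(\alpha+2)/\alpha}\leq C\big(\|w(s)\|_{L^2}^2+\|w(t)\|_{L^2}^2\big),\qquad f,f'\in\Ft(B).
\]
Averaging with respect to $\nu$ gives
\begin{align}\label{eq:Holder}
\|f-f'\|_{L^2}\leq C\,D(f,f')^{\frac{\alpha}{\alpha+2}},\qquad D(f,f')^2=\int_{[t_*,T]}\|u_f(t)-u_{f'}(t)\|_{L^2}^2\,\nu(dt).
\end{align}

Let $\epsilon_N=N^{-(\alpha+2)/(2\alpha+4+d)}$. Proposition \ref{Prop:Regularity} gives an $\epsilon_N$-net with at most $e^{CN\epsilon_N^2}$ elements. Let $\hat f$ minimise $\ell(f')=\sum_{S_i\geq t_*}(Y_i-u_{f'}(X_i,S_i))^2$ over the corresponding absorption terms. Let $f$ be the true parameter, $f_*$ its approximation in the net and $f'$ any element of the net. Put $a=(u_{f'}-u_f)1_{t\geq t_*}$ and $b=(u_{f_*}-u_f)1_{t\geq t_*}$. Markov's inequality with $\theta=1/(8\sigma^2)$ gives
\begin{align*}
\mathbb P_f\big(\ell(f')\leq\ell(f_*)\big)&\leq\Big(\mathbb E\,e^{-\theta(a^2-b^2)+\theta(a-b)^2/4}\Big)^N\\
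&\leq\Big(\mathbb E\,e^{-\theta a^2/2+3\theta b^2/2}\Big)^N\leq e^{-cND(f,f')^2+CN\epsilon_N^2},
\end{align*}
where $a,b$ are evaluated at $(X_1,S_1)$, and we used that $a$ is uniformly bounded and $|b|\leq\epsilon_N$. By a union bound, $\mathbb P_f(D(\hat f,f)>M\epsilon_N)\leq e^{-N\epsilon_N^2}$ for a large constant $M$. As the loss is bounded, \eqref{eq:Holder} yields the upper bound.

2. The lower bound follows the hypercube argument of \cite{Kekkonen}, with a forward estimate that is uniform in time. Fix $0\neq\varphi\in C_c^\infty((0,1)^d)$ and let $\lambda=N^{-1/(2\alpha+4+d)}$. Place $M\simeq\lambda^{-d}$ disjoint cubes $x_l+(0,\lambda)^d$ in a fixed closed ball $K\subset\Oo$. For $b\in\{0,1\}^M$ put
\[
\Phi_b=\kappa\lambda^{\alpha+2}\sum_lb_l\,\varphi\Big(\frac{\cdot-x_l}{\lambda}\Big),\qquad f_b=1+\Delta\Phi_b .
\]
For small $\kappa>0$ all $f_b$ lie in $\F(B)$. By the Varshamov--Gilbert bound, at least $e^{cM}$ of them, including the one with $b=0$, are $c\kappa\lambda^\alpha$-separated in $L^2$.

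Let $\bar u$ be the solution for $f\equiv1$, which is smooth on $K\times[0,T]$. Put $A=A_{f_b}$ and $y(t)=A^{-1}(\bar u(t)\Delta\Phi_b)$. The operators $A^{-1}:L^2\to H^2$ are uniformly bounded, so by duality $\|y(t)\|_{L^2}+\|y'(t)\|_{L^2}\leq C\|\Phi_b\|_{L^2}\leq C\kappa\lambda^{\alpha+2}$. Since
\[
\bar u(t)-u_{f_b}(t)=\int_0^te^{-(t-s)A}Ay(s)\,ds=y(t)-e^{-tA}y(0)-\int_0^te^{-(t-s)A}y'(s)\,ds,
\]
the same bound holds for $\sup_t\|\bar u(t)-u_{f_b}(t)\|_{L^2}$. For every $\nu$, the Kullback--Leibler divergence between the laws under $f_b$ and under $f\equiv1$ is thus at most $C\kappa^2N\lambda^{2\alpha+4}\leq C\kappa^2M$. For small $\kappa$, \cite[Theorem 6.3.2]{GN} gives $\mathfrak R_N(\F(B))\geq c\lambda^\alpha$.
\end{proof}

\subsection{Proofs of the Propositions}\label{SubSec:Props}

We use two perturbation principles. First, a family of vectors \emph{positively spans} $\R^n$ if every vector is a nonnegative combination of its members, or equivalently, if no nonzero linear functional is nonnegative on the family. In that case some finite subfamily positively spans, it continues to do so after a small perturbation, and zero is a combination of its members with strictly positive coefficients.

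Second, we call a zero of a $C^1$ map between Banach spaces \emph{regular} if the derivative there is onto and has finite-dimensional kernel. If $F_j\to F$ in $C^1$ near a regular zero of $F$, then for large $j$ the maps $F_j$ have regular zeros converging to it. This is the inverse function theorem on a complement of the kernel.

We start with a finite-dimensional version of the problem. A \emph{chain} of length $n$ is a real tridiagonal $n\times n$ matrix $A$ whose entries $A_{j,j\pm1}$ are strictly negative. It is similar to a symmetric matrix, so its spectrum is real. Vectors are multiplied coordinatewise, and $h\in\R^n$ is identified with $\diag(h)$. We write $\partial_h$ for the derivative under the perturbation $A\mapsto A+\eta h$ at $\eta=0$. Heat enters the chain at site $n$. The sensitivity of a snapshot to a pulse injected $s$ time units earlier is the matrix $K(A,s)$ defined by
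\[
K(A,s)h=-\partial_h\big(e^{-sA}e_n\big)=\int_0^se^{-rA}\,h\,e^{-(s-r)A}e_n\,dr .
\]
If $A+z$ has positive spectrum we also put
\begin{gather*}
R=(A+z)^{-1}e_1,\qquad \Xi h=-\partial_hR=(A+z)^{-1}hR,\qquad \sH h=\tr\big(h(A+z)^{-1}\big),\\
\Theta h=\Xi h+(\sH h)R=-\det(A+z)\,\partial_h\frac{R}{\det(A+z)} ,
\end{gather*}
and display the arguments $(A,z)$ when needed. Lemma \ref{Lem:Trap} will show that $\Theta$ is the sensitivity for heat that has crossed the chain and come back. For such heat, positive inputs can produce any response.

\begin{lemma}\label{Lem:Mirror}
For every $k\geq1$ there are a chain $A$ of length $n=3k+2$, a vector $h\neq0$ whose last $k$ entries vanish, and numbers $z_1<\dots<z_p$, such that $A+z_1$ has positive spectrum and the vectors $\Theta(A,z_i)h$ positively span $\R^n$.
\end{lemma}

\begin{proof}
For any $n$, $a\in[0,\infty)^n$, $h\in\R^n$ and a function $\phi$ on $(0,\infty)$, define $\theta(z)\in\R^n$ by
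\[
\theta_j(z)=\frac{\phi(z)+\sH_n(z)+\sH_j(z)}{\Pi_j(z)},\qquad \sH_j(z)=\sum_{i\leq j}\frac{h_i}{z+a_i},\qquad \Pi_j(z)=\prod_{i\leq j}(z+a_i).
\]
Call $(a,h,\phi)$ \emph{good} if the vectors $\theta(z)$, $z>0$, positively span $\R^n$. Take first $n=k$, $a=h=0$ and
\[
\phi(z)=\frac{\prod_{i=1}^k(z-i)}{\prod_{l=0}^k(z+l)}=\sum_{l=0}^k\frac{2r_l}{z+l}.
\]
A linear functional applied to $\theta(z)$ gives $\phi(z)z^{-k}$ times a polynomial of degree less than $k$. If the product is nonnegative, the polynomial vanishes at $1,\dots,k$ and is zero. So this triple is good.

We now remove the partial fractions from $\phi$ one at a time. Let $(a,h,\phi)$ be good, where $\phi=\tilde\phi+2r/(z+l)$ is a sum of such fractions. After a small change of $r$ we may assume that $S=\lim_{z\to\infty}z(\phi+\sH_n)(z)$ is nonzero. We claim that
\[
\big((l,\Omega,a),\ (r,-2S,h),\ \tilde\phi\big)
\]
is good for large $\Omega$. Multiply its vector $\theta(z)$ by $z+l$, and multiply all coordinates but the first by $\Omega$. This does not affect positive spanning, and the coordinates become
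\[
\phi+\sH_n-\frac{2S}{z+\Omega},\qquad
\frac{\Omega}{z+\Omega}\Big(\phi+\sH_n-\frac{4S}{z+\Omega}\Big),\qquad
\frac{\Omega}{(z+\Omega)\Pi_j}\Big(\phi+\sH_n+\sH_j-\frac{4S}{z+\Omega}\Big),
\]
where $1\leq j\leq n$ and $\sH_j,\Pi_j$ belong to the old triple. Let $\Omega\to\infty$. For fixed $z$ the vector converges, and the last $n$ coordinates of the limit form the old $\theta(z)$. For $z=\Omega y$ with $y>0$ fixed, $z$ times the vector converges to
\[
S(1+y)^{-2}\,(1-y^2,\ 1-3y,\ 0,\dots,0).
\]
These vectors positively span $\R^2\times\{0\}$. Indeed, if $c_1(1-y^2)+c_2(1-3y)\geq0$ for all $y>0$, then $y\to\infty$, $y=1$ and $y\to0$ give $c_1\leq0$, $c_2\leq0$ and $c_1+c_2\geq0$. The two families of limits together therefore positively span $\R^{n+2}$, and the claim follows.

After $k+1$ steps we have a good triple $(a,h,0)$ of length $3k+2$, where $h\neq0$ ends in $k$ zeros. Choose $0<z_1<\dots<z_p$ such that the $\theta(z_i)$ positively span. Let $A$ have diagonal $a$, subdiagonal entries $-1$ and all other entries zero. Then $R_j=1/\Pi_j$, $(\Xi h)_j=\sH_j/\Pi_j$ and $\sH h=\sH_n$, so $\Theta(A,z)h=\theta(z)$. Adding a small negative superdiagonal gives the required chain.
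\end{proof}

To send the heat back we attach a weakly coupled site of low absorption, a \emph{trap}, to the far end of the chain.

\begin{lemma}\label{Lem:Trap}
Let $A$ be a chain of length $n$ such that $A+z$ has positive spectrum. Put
\[
A^{s}=\begin{pmatrix}-z&-e_1^{\mathsf T}\\-s^{-2}e_1&A\end{pmatrix},\qquad D_s=\diag(s^{-2},1,\dots,1).
\]
There are $c_s>0$ such that for all $(y,h)\in\R\times\R^n$, as $s\to\infty$,
\begin{enumerate}
\item[(i)] $D_sK(A^s,t)(y/s,h)\to(0,K(A,t)h)$ for each fixed $t>0$;
\item[(ii)] $c_sD_sK(A^s,s)(y/s,h)\to(y+\sH h)(1,R)+(0,\Xi h)$, with $\sH,R,\Xi$ taken at $(A,z)$;
\item[(iii)] for each $z'>z$, the matrix $A^s+z'$ eventually has positive spectrum, and the last $n$ entries of $s^2(z'-z)\Theta(A^s,z')(0,h)$ converge to $\Theta(A,z')h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\epsilon=s^{-2}$. For $\epsilon=0$ the matrix is block triangular. This gives (i) and the assertion about the spectrum.

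For $(\epsilon,h_0,h)$ near zero, $A^s+\diag(h_0,h)$ has a simple eigenvalue $\lambda$ near $-z$. It is analytic in these variables and equals $-z+h_0$ when $\epsilon=0$. Put $\mathsf G=(A+h-\lambda)^{-1}$. The right and left eigenvectors are $(1,\epsilon\mathsf Ge_1)$ and $(1,e_1^{\mathsf T}\mathsf G)$. Hence
\[
e^{-s(A^s+\diag(h_0,h))}(0,e_n)=e^{-s\lambda}\,\mathsf p\cdot(1,\epsilon\mathsf Ge_1)+O(e^{s(z-c)}),\qquad
\mathsf p=\frac{e_1^{\mathsf T}\mathsf Ge_n}{1+\epsilon\,e_1^{\mathsf T}\mathsf G^2e_1},
\]
for some $c>0$. The remainder is an integral over a fixed contour around the spectrum of $A$, so its first derivatives satisfy the same bound. At $\epsilon=0$ we have
\[
\mathsf p=\frac{\prod_j|A_{j,j+1}|}{\det(A+h+z-h_0)}>0 .
\]
Let $\partial$ be the derivative at $(h_0,h)=0$ in the direction $(y/s,h)$. Then $s\,\partial\lambda=y+O(s\epsilon)\to y$, $-\partial\mathsf p/\mathsf p\to\sH h$ and $-\partial\mathsf Ge_1\to\Xi h$. Take $c_s=s^2e^{s\lambda}/\mathsf p$ at $(h_0,h)=0$, and note that $s\lambda=-sz+o(1)$ there. The left side of (ii) equals
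\[
(s\,\partial\lambda-\partial\mathsf p/\mathsf p)(1,\mathsf Ge_1)-(0,\partial\mathsf Ge_1)+O(s^2e^{-cs}),
\]
which has the stated limit.

For (iii) put $\kappa=(z'-z-\epsilon R_1(A,z'))^{-1}$. Then $R(A^s,z')=\kappa\cdot(1,\epsilon R(A,z'))$ and $\det(A^s+z')=\det(A+z')/\kappa$. So the last $n$ entries of $\Theta(A^s,z')(0,h)$ are
\[
\epsilon\kappa\,\Theta(A,z')h-2\epsilon(\partial_h\kappa)R(A,z'),
\]
and $\partial_h\kappa=O(\epsilon)$.
\end{proof}

\begin{lemma}\label{Lem:Chain}
For every $k\geq1$ there are a chain $A$ of some length $n>k$ and finitely many times $s_i>0$ such that the map
\[
(\beta,h)\mapsto\sum_i\beta_iK(A,s_i)h\in\R^n,\qquad h\in\R^{n-k}\times\{0\},
\]
has a regular zero with $h\neq0$ and all $\beta_i>0$.
\end{lemma}

\begin{proof}
1. Start from Lemma \ref{Lem:Mirror} and attach traps with $z=z_1,\dots,z_p$, in this order. This gives chains $A_0,A_1,\dots,A_p$. Extend $h$ by zero to the new sites, and let $\pi$ be the projection on the last $3k+2$ coordinates. We claim that the parameters $s$ can be chosen so that, for each $i$, the vectors
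\[
\pi K(A_i,t)h\quad(t>0),\qquad \pi\Theta(A_i,z_l)h\quad(l>i)
\]
positively span $\R^{3k+2}$. For $i=0$ this is Lemma \ref{Lem:Mirror}. Suppose it holds for $i$, and pick a finite positively spanning subfamily. As $s\to\infty$, each of its members is a limit of positive multiples of vectors from the family for $i+1$. For $\pi K(A_i,t)h$ this is Lemma \ref{Lem:Trap}(i), for $l=i+1$ it is (ii) with $y=0$, and for $l>i+1$ it is (iii). This proves the claim.

Write $A=A_p$ and $h^*$ for the extended vector. There are times $s_i$ and weights $\beta^*_i>0$ such that, with $K_\beta=\sum\beta_iK(A,s_i)$, the map $\beta\mapsto\pi K_\beta h^*$ is onto and vanishes at $\beta^*$.

2. It remains to cancel the response at the $p$ traps. For large $z$ consider
\[
\Phi_z(\beta,h)=K_\beta h+z^{p+3/2}\,\Xi(A,z)h ,
\]
where $h$ ends in $k$ zeros. By the Neumann series, $z^{|i-j|+1}((A+z)^{-1})_{ij}$ has a positive limit as $z\to\infty$. Since $\Xi_{ij}=((A+z)^{-1})_{ij}R_j$, the numbers $z^{i+1}\Xi_{ij}$ converge to limits $C_{ij}$ that are positive for $j\leq i$ and zero for $j>i$. For $i\leq p$, divide the $i$th component of $\Phi_z$ by $z^{p+1/2-i}$. The resulting maps converge, locally in $C^1$, to
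\[
(\beta,h)\mapsto\Big(\big(\textstyle\sum_{j\leq i}C_{ij}h_j\big)_{i\leq p},\ \pi K_\beta h\Big).
\]
The point $(\beta^*,h^*)$ is a zero of this map, because $h^*_j=0$ for $j\leq p$. It is regular, as one sees by varying $h_1,\dots,h_p$ and $\beta$. So we can fix $z$ so large that $A+z$ has positive spectrum and $\Phi_z$ has a regular zero with $h\neq0$ and all $\beta_i>0$.

Attach one more trap with this $z$, and add a pulse at time $s$ with weight $z^{p+3/2}c_s$. Evaluate the total response at $(y/s,h)$ and multiply it by $D_s$. By Lemma \ref{Lem:Trap}(i) and (ii), the resulting maps converge, locally in $C^1$, to
\[
(\beta,y,h)\mapsto z^{p+3/2}(y+\sH h)(1,R)+(0,\Phi_z(\beta,h)).
\]
Taking $y=-\sH h$ turns the regular zero of $\Phi_z$ into a regular zero of this map. It persists for large $s$, which proves the lemma.
\end{proof}

Next we realise a chain as a limit of diffusions with a concentrated weight, in the spirit of the theory of strings \cite{KK}. Consider a chain of the form
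\begin{align}\label{eq:L}
(Ly)_j=\mu_j^{-1}\big(c_{j-1}(y_j-y_{j-1})+c_j(y_j-y_{j+1})\big),\qquad 1\leq j\leq n,
\end{align}
where $\mu_j,c_j>0$ for $j\geq1$, $c_0=0$ and $y_{n+1}=0$. Put $\varrho=2n+1$. Choose smooth functions $a\geq0$ and $b>0$ on $[0,\infty)$, both constant near $0$, such that $a$ vanishes exactly on $\bigcup_{j=1}^n[2j-1,2j]$, $a(r)=e^r$ and $b(r)=1$ for $r\geq\varrho$, and
\[
\int_{2j-2}^{2j-1}r^{d-1}a(r)\,dr=\mu_j,\qquad\int_{2j-1}^{2j}\frac{2\,dr}{r^{d-1}b(r)}=\frac1{c_j},\qquad 1\leq j\leq n .
\]
We regard $a$ and $b$ also as radial functions of $\xi\in\R^d$. Assume that $0\in\Oo$, and let $\delta>0$ be so small that $\Oo_\delta=\delta^{-1}\Oo$ contains $\{|\xi|\leq\varrho\}$. Define
\[
\rho_\delta=(a+\delta^2b)\chi_\delta,\qquad \Ld v=\frac{1}{2\delta^2\rho_\delta}\nabla\cdot(\rho_\delta\nabla v).
\]
Here $\chi_\delta$ is any smooth radial function with $|\chi_\delta-1|\leq\delta$ and $\chi_\delta=1$ on $\{|\xi|\leq\varrho\}$. Let $G_\delta\phi$ be the solution of $-\Ld w=\phi$ in $\Oo_\delta$ with zero boundary values, extended by zero to $\R^d$.

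Let $\Cc$ be the space of bounded continuous functions on $\R^d$, and $\X\subset\Cc$ the Banach space with norm $\|\phi\|_\infty+\int e^{|\xi|}|\phi|\,d\xi$. If $\Oo$ is a ball, we centre it at the origin and admit only radial functions in both spaces. We call $\{2j-2\leq|\xi|\leq2j-1\}$ the $j$th shell. Let $(P\phi)_j$ be the average of $\phi$ over the $j$th shell with weight $a$. For $y\in\R^n$ let $Ey$ be the continuous radial function that equals $y_j$ on the $j$th shell, vanishes for $|\xi|\geq2n$, and on each interval $[2j-1,2j]$ is an affine function of $\int r^{1-d}b^{-1}dr$. Then $PE=I$.

\begin{lemma}\label{Lem:Green}
As $\delta\to0$, $G_\delta\to G_0:=EL^{-1}P$ in operator norm, both on $\Cc$ and on $\X$.
\end{lemma}

\begin{proof}
Let $G^{(l)}_\delta$ be the corresponding operator for the ball of radius $l$. For radial $\phi$ and $|\xi|\leq l$,
\begin{align}\label{eq:Radial}
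G_\delta^{(l)}\phi(\xi)=\int_{|\xi|}^l\int_0^r\frac{2\delta^2\rho_\delta(s)}{\rho_\delta(r)}\Big(\frac sr\Big)^{d-1}\phi(s)\,ds\,dr .
\end{align}

1. The domain $\Oo_\delta$ lies in a ball of radius $l=C/\delta$. By the maximum principle, $G_\delta-G_\delta^{(\varrho)}$ and $G_\delta^{(l)}-G_\delta$ preserve positivity. For $r\geq\varrho$ we have $\int_0^r\rho_\delta\leq C\rho_\delta(r)$. So \eqref{eq:Radial} gives, for all measurable $\phi$ with $|\phi|\leq1$,
\begin{align}\label{eq:Outer}
\|(G_\delta-G_\delta^{(\varrho)})\phi\|_\infty\leq\|G_\delta^{(l)}1-G_\delta^{(\varrho)}1\|_\infty\leq C\delta^2l\leq C\delta .
\end{align}

2. Let $\|\phi\|_\infty\leq1$, let $\bar\phi$ be its spherical mean, and put $w=G_\delta^{(\varrho)}\phi$. We show that $\|w-G_\delta^{(\varrho)}\bar\phi\|_\infty\leq C\delta^2$. If $d=1$, then $\Oo$ is a ball and $\phi=\bar\phi$. Let $d\geq2$, and let $\varsigma$ be the reflection in a hyperplane through the origin. The function $W=w-w\circ\varsigma$ vanishes on the boundary of the corresponding half-ball and satisfies $|\Ld W|\leq2$. Let $\Upsilon\geq0$ solve $-\Delta_{S^{d-1}}\Upsilon=1$ on the hemisphere with zero boundary values, and extend it homogeneously of degree zero. Then $-\Ld\Upsilon=(2\delta^2|\xi|^2)^{-1}$. The functions $\pm W-4\delta^2\varrho^2\Upsilon$ are subsolutions with nonpositive upper limit at every boundary point of the half-ball, including the origin. Hence $|W|\leq C\delta^2$. Any two points of a sphere about the origin are exchanged by such a reflection, so $w$ differs by at most $C\delta^2$ from its spherical mean $G_\delta^{(\varrho)}\bar\phi$.

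3. For $s\leq r\leq\varrho$, the quotient $2\delta^2\rho_\delta(s)/\rho_\delta(r)$ is uniformly bounded and converges pointwise to $2a(s)1_{\{a(r)=0\}}/b(r)$. So the kernel in \eqref{eq:Radial} converges in $L^1(ds\,dr)$, and $G_\delta^{(\varrho)}\bar\phi$ converges uniformly in $\xi$ and in $\|\phi\|_\infty\leq1$. The limit has the form $Ey$, where $c_j(y_j-y_{j+1})=\sum_{i\leq j}\mu_i(P\phi)_i$. This says that $Ly=P\phi$, and the convergence on $\Cc$ follows.

4. Let $Z=\{|\xi|>\varrho\}$. On $Z$ we have $G_0\phi=0$, and $\rho_\delta$ is comparable to $e^{|\xi|}$. The operator $G_\delta$ is symmetric in $L^2(\rho_\delta)$ and $G_\delta^{(\varrho)}1_Z=0$. So \eqref{eq:Outer} gives
\[
\int_Z\rho_\delta|G_\delta\phi|\leq\int\rho_\delta|\phi|\,G_\delta1_Z\leq C\delta\|\phi\|_\X .
\]
On the complement of $Z$ the weighted integral is controlled by the supremum norm. This proves the convergence on $\X$.
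\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:Block}]
In case (a) we take $k=1$.

1. \emph{The chain and the inputs.} Take $A$ and $s_i$ from Lemma \ref{Lem:Chain}. For large $c$, the matrix $A+c$ has positive spectrum and its inverse has positive entries. Put $D=\diag((A+c)^{-1}e_n)$ and $L=D^{-1}(A+c)D$. Then $L\one$ is a positive multiple of $e_n$, where $\one=(1,\dots,1)$, and so $L$ has the form \eqref{eq:L}. Since $K(L,s)=e^{-cs}D_{nn}D^{-1}K(A,s)$, the conclusion of Lemma \ref{Lem:Chain} holds for $L$.

For a bounded function $\gamma$ and $y\in\R^n$, let $\sx$ and $\sw$ be the bounded solutions on $\R$ of
\begin{align}\label{eq:ODE}
\sx'+L\sx=\gamma L\one,\qquad\sw'+L\sw=y\,\sx .
\end{align}
Then $\sw(0)=J(\gamma)y$, where $J(\gamma)=(L\one)_n\int_0^\infty K(L,s)\gamma(-s)\,ds$. The matrix $K(L,s)$ is continuous in $s$ and decays exponentially. Hence the $K(L,s_i)$ can be approximated arbitrarily well by matrices $J(\gamma_i)$ with smooth $\gamma_i$. For some large $S$, we can take all $\gamma_i$ positive and $S$-periodic in case (a), and all positive on $(-S,S)$ and zero elsewhere in case (b). Write $\gamma_\beta=\sum\beta_i\gamma_i$. If the approximation is close enough, the map
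\begin{align}\label{eq:Finite}
(\beta,y)\mapsto\big(J(\gamma_\beta)y,\ y_n,\dots,y_{n-k+1}\big),\qquad y\in\R^n,
\end{align}
has a regular zero $(\beta^*,y^*)$ with $y^*\neq0$ and all $\beta_i^*>0$.

In case (a) put $C_0=S\max_i\|\gamma_i'/\gamma_i\|_\infty$. Nothing so far depends on $\Oo$, $d$, $\tau$ or $\varepsilon$, so $C_0$ is an absolute constant. Now replace $L$ by $(S/\tau)L$ and $\gamma_i(t)$ by $\gamma_i(St/\tau)$. This multiplies $J$ by a constant. For all $\beta$ with positive entries, $\gamma_\beta$ then has the properties required in (a) or (b), and $\sx(0)$ has positive entries.

2. \emph{The potential $q_0$.} We apply Lemma \ref{Lem:Green} to $L$, and put
\[
\psi(x)=\rho_\delta(x/\delta)^{1/2},\qquad q_0=\frac{\Delta\psi}{2\psi}.
\]
The substitution $U(x)=\psi(x)v(x/\delta)$ transforms $\frac12\Delta-q_0$ into $\Ld$. In case (a) take $\chi_\delta=1$.

In case (b), let $\tilde\psi$ and $\tilde q$ be the functions obtained with $\chi_\delta=1$. Modify $\tilde q$ in a thin layer along $\partial\Oo$ to a smooth radial function $q_0$ with $\min\tilde q\leq q_0\leq\tilde q$ and $q_0=\min\tilde q$ near $\partial\Oo$. Let $\psi$ be the radial solution of $\Delta\psi=2q_0\psi$ that equals $\tilde\psi$ off the layer. For fixed $\delta$, Gronwall's inequality shows that $\psi/\tilde\psi\to1$ uniformly as the layer shrinks. For a thin enough layer, $(\psi/\tilde\psi)^2(\delta\xi)$ therefore extends to a permissible $\chi_\delta$, and we use this choice.

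3. \emph{The equations.} For $\zeta\in\R$ let $\Rr_\delta(\zeta)=(i\zeta-\Ld)^{-1}$, with zero boundary values and extension by zero. It is the Fourier transform of a positivity preserving semigroup, so $|\Rr_\delta(\zeta)\phi|\leq G_\delta|\phi|$. Thus these operators are uniformly bounded on the complexifications of $\Cc$ and $\X$. They satisfy $(I+i\zeta G_\delta)\Rr_\delta(\zeta)=G_\delta$. Put $\Rr_0(\zeta)=E(L+i\zeta)^{-1}P$. The operator $I+i\zeta G_0$ has the inverse $I-i\zeta\Rr_0(\zeta)$, so Lemma \ref{Lem:Green} gives $\Rr_\delta(\zeta)\to\Rr_0(\zeta)$ in norm on both spaces, for each $\zeta$.

Write $\gamma_\beta(t)=\int e^{i\zeta t}\hat\gamma_\beta(d\zeta)$. In both cases $\hat\gamma_\beta$ is a complex measure with finite absolute moments of all orders. For $h$ in a bounded subset of $\X$ and small $\delta,\eta\geq0$, define
\begin{gather*}
V_\eta(\zeta)=\big(I+\eta\Rr_\delta(\zeta)h\big)^{-1}\big(1-i\zeta\Rr_\delta(\zeta)1\big)\in\Cc,\\
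v_\eta(t)=\int e^{i\zeta t}V_\eta(\zeta)\,\hat\gamma_\beta(d\zeta),\qquad
w(t)=\int e^{i\zeta t}\,\Rr_\delta(\zeta)\big(hV_\eta(\zeta)\big)\,\hat\gamma_\beta(d\zeta).
\end{gather*}
The functions $v_\eta$ and $w$ are real and smooth in $t$, with values in $\Cc$ and $\X$ respectively, and $\eta w=v_0-v_\eta$. For $\delta>0$ they satisfy
\begin{align}\label{eq:vw}
\partial_tv_\eta=\Ld v_\eta-\eta hv_\eta,\qquad\partial_tw=\Ld w+hv_\eta\qquad\text{in }\Oo_\delta\times\R,
\end{align}
and $v_\eta=\gamma_\beta$, $w=0$ outside $\Oo_\delta$. We look for zeros of
\[
F_{\delta,\eta}(\beta,h)=\Big(hv_0(0)-\partial_tw(0),\ \Big(\int_{\R^d}\rho_\delta\,\partial_t^j(hv_\eta-\partial_tw)(0)\,d\xi\Big)_{j=1}^k\Big)\in\X\times\R^k .
\]
The first component is a form of the usual fixed point equation for final overdetermination, see \cite{Isakov,ZZZ}. The others will give the flatness at the boundary. The maps are linear in $\beta$. For each $\zeta$, the integrands and their derivatives in $h$ converge uniformly on bounded sets as $(\delta,\eta)\to0$, and they are bounded by a fixed polynomial in $|\zeta|$. Also $e^{-|\xi|}(\rho_\delta-a)\to0$ uniformly. By dominated convergence, $F_{\delta,\eta}\to F_{0,0}$ in $C^1$ on bounded sets, where $\rho_0=a$.

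4. \emph{The limit has a regular zero.} Let $\delta=\eta=0$, $\gamma=\gamma_\beta$ and $y=Ph$. With $\sx,\sw$ from \eqref{eq:ODE}, the formula for $\Rr_0$ gives
\[
v_0=\gamma+E(\sx-\gamma\one),\qquad w=E\sw .
\]
Let $\beta$ be near $\beta^*$. The values of $v_0(0)$ are convex combinations of $\gamma(0)$ and the $\sx_j(0)$, so $v_0(0)$ is bounded below by a positive constant. It equals $\sx_j(0)$ on the $j$th shell. We may therefore use the smooth coordinates $(\beta,y,h')$ given by
\[
h=\frac{E(y\,\sx(0))}{v_0(0)}+h',\qquad h'\in\ker P .
\]
In these coordinates the first component of $F_{0,0}$ is
\[
v_0(0)h'+E\big(y\,\sx(0)-\sw'(0)\big)=v_0(0)h'+EL\sw(0).
\]
Since $\X=\ker P\oplus E\R^n$ and multiplication by $v_0(0)$ is an automorphism of $\ker P$, this is an invertible linear function of $(h',\sw(0))$. Next, $\sum_j\mu_j(L\sw)_j=c_n\sw_n$, so the $j$th integral in $F_{0,0}$ equals
\[
|S^{d-1}|\,c_n\sw_n^{(j)}(0)+\gamma^{(j)}(0)\int_{|\xi|>2n}ah'\,d\xi .
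\]
From \eqref{eq:ODE} we have $\sw^{(j)}=(-L)^j\sw+\sum_{i<j}(-L)^i(y\,\sx^{(j-1-i)})$. As $L$ is tridiagonal, $\sw_n^{(j)}(0)$ is a linear function of $\sw(0)$ and $y_n,\dots,y_{n-j+1}$, in which $y_{n-j+1}$ has the coefficient
\[
((-L)^{j-1})_{n,n-j+1}\,\sx_{n-j+1}(0)>0 .
\]
Thus $F_{0,0}$ is obtained from $(h',J(\gamma_\beta)y,y_n,\dots,y_{n-k+1})$ by a block triangular isomorphism that depends smoothly on $\beta$. By \eqref{eq:Finite}, it has a regular zero at $(\beta,y,h')=(\beta^*,y^*,0)$. Consequently, for all small $\delta,\eta>0$, the map $F_{\delta,\eta}$ has a zero $(\beta,h)$ for which all $\beta_i>0$, $h\neq0$, $\|h\|_\infty$ is bounded independently of $\delta,\eta$, and $v_0(0)$ is bounded below by a positive constant.

5. \emph{Conclusion.} Fix such a zero, with $\eta$ so small that $\eta\|h\|_\infty<\min(\varepsilon,1/\|G_\delta1\|_\infty)$. The first equation reads
\begin{align}\label{eq:FixedPoint}
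hv_0(0)=\partial_tw(0)=\eta^{-1}\partial_t(v_0-v_\eta)(0).
\end{align}
In particular $h$ vanishes outside $\Oo_\delta$, so it is not identically zero inside. By \eqref{eq:vw}, each of the functions $\partial_t^jv_0(0)$ and $\partial_t^jv_\eta(0)$ solves an elliptic equation with bounded right side and constant boundary values. So they all lie in $C^{1,1/2}(\overline\Oo_\delta)$, and by \eqref{eq:FixedPoint} so does $h$. Schauder estimates then give two more derivatives for all these functions. Iterating, we find that they are smooth on $\overline\Oo_\delta$.

From \eqref{eq:vw} and \eqref{eq:FixedPoint},
\[
-\Ld w(0)=h\big(v_\eta(0)-v_0(0)\big)=-\eta hw(0).
\]
Hence $w(0)=-\eta G_\delta(hw(0))$, which forces $w(0)=0$. Put $q_1(x)=q_0(x)+\eta h(x/\delta)$ and $\gamma=\gamma_\beta$. The lowest eigenvalue of $A_{q_0}$ is at least $1/\|G_\delta1\|_\infty$, so both $A_{q_0}$ and $A_{q_1}$ have positive spectrum. We have $U_{q_0}[\gamma](x,t)=\psi(x)v_0(x/\delta,t)$ and $U_{q_1}[\gamma](x,t)=\psi(x)v_\eta(x/\delta,t)$, and these agree at $t=0$.

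It remains to prove the flatness in case (b). The functions $w_j=\partial_t^jw(0)$ are radial and vanish on $\partial\Oo_\delta$. The last $k$ equations say that $\int_{\Oo_\delta}\rho_\delta\Ld w_j=0$ for $1\leq j\leq k$. By the divergence theorem and radial symmetry, $\partial_{\mathbf n}w_j=0$ on $\partial\Oo_\delta$ for these $j$. By \eqref{eq:vw} and \eqref{eq:FixedPoint},
\[
\Ld w_j=w_{j+1}-\frac{\partial_t^jv_\eta(0)}{v_0(0)}\,w_1 .
\]
Let $o_j\leq\infty$ be the order of vanishing of $w_j$ at the boundary. These ordinary differential equations give $o_j\geq2+\min(o_{j+1},o_1)$ for $1\leq j\leq k$, and $o_{k+1}\geq1$. Therefore $o_1\geq\min(2k+1,o_1+2)$, that is, $o_1\geq2k+1$. By \eqref{eq:FixedPoint}, $h$ vanishes to the same order.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:Regularity}]
Differentiate \eqref{eq:Duhamel} in $t$ and use $\|A_f^ie^{-tA_f}\|\leq C_it^{-i}$. This bounds every $\partial_t^ju_f(t)$ in $L^2$, uniformly for $t\geq t_*$ and $f\in\Ft(B)$. These functions have smooth boundary values and satisfy
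\[
\tfrac12\Delta\partial_t^ju_f=\partial_t^{j+1}u_f+f\partial_t^ju_f .
\]
By elliptic regularity, bounds in $H^l$ for all $j$ imply bounds in $H^{l+2}$ for all $j$, for each integer $l\leq\alpha$. This proves the first assertion.

Put $s=\alpha+2$ and fix $j>2+s/d$. Extend $u_f|_{[t_*,T]}$ to a periodic function of $t$ with values in $H^s$ and uniformly bounded $C^j$ norm. Its $l$th Fourier coefficient has $H^s$ norm at most $C(1+|l|)^{-j}$. Since $s>d/2$, the unit ball of $H^s$ has metric entropy at most $C\epsilon^{-d/s}$ in the supremum norm \cite{BS}. Cover the $l$th coefficient to accuracy $c\epsilon(1+|l|)^{-2}$. For small $c$ this gives a covering of the solutions by balls of radius $\epsilon/2$, with entropy at most
\[
C\epsilon^{-d/s}\sum_l(1+|l|)^{(2-j)d/s}\leq C\epsilon^{-d/s}.
\]
Choosing one solution from each ball that contains one gives the net.
\end{proof}

\end{document}
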